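\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Rmax{\mathbb{R}_{\max}}
\def\Ot{\widetilde{O}}

\title{Max-plus 2-norm Regression in Polynomial Time: \\ a lower bound from noisy parity and a nearly matching algorithm, for arbitrary and for perturbed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how accurately max-plus $2$-norm regression can be solved in polynomial time, when the target is $A\otimes\bm{x}$ plus standard Gaussian noise independent of the $n\times d$ matrix $A$, with $d\leq n$. The exact solution has squared prediction error $O(d\log n)$. We give a polynomial time algorithm whose error, up to logarithms, is at most $\sqrt{nd}$ for every matrix, and at most $\min\{\sqrt{nd},d/\rho\}$ if the entries of the matrix have received independent Gaussian perturbations of size $\rho\leq1$. Assuming that learning parity with noise in dimension $m$ cannot be done in time $2^{O(\sqrt m)}$, we prove that neither bound can be improved by a factor $n^{\epsilon}$, when $d=\lceil n^{\alpha}\rceil$ and $\rho=n^{-\beta}$ for fixed rationals $0<\alpha<1$ and $\beta>0$. The same upper and lower bounds hold for the excess of the squared residual over its minimum.
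\end{abstract}

\section{Introduction}

The max-plus semiring $\Rmax$ is the set $\R\cup\{-\infty\}$, with $\max$ as its addition and $+$ as its multiplication. A matrix $A\in\Rmax^{n\times d}$ acts on a vector $\bm{x}\in\Rmax^d$ by
\begin{equation}
(A\otimes\bm{x})_i=\max_{j=1}^{d}(a_{ij}+x_j),\quad i=1,\dots,n.
\end{equation}
Maps of this kind describe events that must wait for one another, see \cite{butk10}. Hook \cite{hook17,hook19} introduced the following least squares problem for fitting them to data.

\begin{problem}\label{ls}
Given $A\in\Rmax^{n\times d}$ and $\bm{y}\in\R^n$, minimize $\|A\otimes\bm{x}'-\bm{y}\|_2$ over those $\bm{x}'\in\Rmax^d$ for which $A\otimes\bm{x}'$ is finite.
\end{problem}

The attraction of the $2$-norm is that it gives the maximum likelihood estimate under Gaussian noise. We therefore study Problem~\ref{ls} on targets that really are generated in this way. We also allow the matrix to be randomly perturbed, as in smoothed analysis \cite{st04}.

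\begin{problem}\label{noisy}
Let $d\leq n$, $\sigma>0$ and $0\leq\rho\leq\sigma$. Let $A^0\in\Rmax^{n\times d}$ have a finite entry in every row and column, and let $\bm{x}\in\Rmax^d$ be such that $A^0\otimes\bm{x}$ is finite. Set
\begin{equation}\label{model}
A=A^0+\rho G,\qquad \bm{f}=A\otimes\bm{x},\qquad \bm{y}=\bm{f}+\sigma\bm{\zeta},
\end{equation}
where the entries of $G\in\R^{n\times d}$ and $\bm{\zeta}\in\R^n$ are independent standard Gaussians. Given $A$, $\bm{y}$ and $\sigma$, find $\hat{\bm{x}}$ with small \emph{prediction error} $\|A\otimes\hat{\bm{x}}-\bm{f}\|_2^2$.
\end{problem}

The case $\rho=0$ is that of an arbitrary matrix. For $\rho>0$ the finite entries of $A$ are almost surely in general position.

\subsection{Performance guarantees}

Hook \cite{hook19} solves Problem~\ref{ls} exactly by an exponential search, and approximately by a Newton method that carries no guarantee. He also proves that recognizing a local minimum is NP-hard. He closes by asking for efficient algorithms with better guarantees, and points out that his hard instances are degenerate, so that they need not rule such algorithms out. In his experiments the Newton method fits the data better than the true parameters do.

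The $\infty$-norm version of Problem~\ref{ls} has a closed form solution \cite[Section 3.5]{butk10}, but the bound that this gives on the prediction error is only $O(\sigma^2n\log n)$. Later work treats sparse approximate solutions \cite{ttm20}, the fitting of tropical hyperplanes \cite{agqs21} and a more general inversion problem, which is NP-hard \cite{km27}. For max-affine regression with unknown slopes there are efficient estimators with statistical guarantees, under distributional assumptions on the covariates \cite{gpgr19,kbl21}. We know of no earlier polynomial time method for Problem~\ref{noisy} whose error is proved to be polynomially smaller than $\sigma^2n$ for arbitrary matrices with $d$ a power of $n$.

Gaps between what is possible statistically and what is possible efficiently are known for other models, under various assumptions. Examples are sparse linear regression \cite{zwj14} and halfspaces with random label noise, where a quadratic gap holds for statistical query algorithms \cite{ddkwz23}. The model closest to ours is a constant subtensor planted in Gaussian noise, for which Luo and Zhang \cite{lz22} prove lower bounds from planted clique type conjectures for hypergraphs. It can be written as an instance of \eqref{model} with one row for each entry of the tensor and $\rho=0$.

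\subsection{This paper's contribution}

We write $\Ot(\cdot)$ for a bound that holds up to an absolute constant times a fixed power of $\log n$. The exact solution of Problem~\ref{ls} has prediction error $\Ot(\sigma^2d)$. We show that for polynomial time algorithms the corresponding quantity is
\begin{equation}\label{rate}
\sigma^2\min\Big\{\sqrt{nd},\ \frac{\sigma}{\rho}\,d\Big\},
\end{equation}
in the following sense. Theorem~\ref{upper} gives an algorithm that attains \eqref{rate} up to logarithms. It needs no bound on the entries of $A$ or $\bm{x}$, does not need to know $\rho$, and rests on no unproved assumption. Theorem~\ref{lower} shows that no polynomial time algorithm improves on \eqref{rate} by a factor $n^{\epsilon}$, when $d=\lceil n^\alpha\rceil$ and $\rho/\sigma$ is zero or $n^{-\beta}$, for any fixed rationals $0<\alpha<1$ and $\beta>0$. This lower bound is conditional on the subexponential hardness of learning parity with noise (LPN), stated as Assumption~\ref{lpn}.

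Both bounds transfer to the residual in Problem~\ref{ls}. Under the same assumption, no efficient algorithm can be relied on to fit the data as well as the true parameters do, even though the noise is exactly Gaussian and the matrix is generic.

\begin{example}
Take $n=d^3$ and $\sigma=1$, grant Assumption~\ref{lpn} and ignore factors $d^{\epsilon}$. Exhaustive search achieves error $d$. The best guarantee in polynomial time is $d^2$, and it is still $d^2$ after a perturbation of size $\rho=1/d$. It falls to $d^{3/2}$ at $\rho=1/\sqrt d$, and to $d$ at $\rho=1$.
\end{example}

Section~\ref{secres} relates the residual to the prediction error. Section~\ref{seclow} proves the lower bound. In Section~\ref{secalg} we present the algorithm and prove the upper bound, and in Section~\ref{secdis} we discuss what remains open.

\section{Residual and prediction error}\label{secres}

Throughout, $n\geq4$, logarithms without a subscript are natural and inequalities between vectors are entrywise. An algorithm is a randomized Turing machine that reads real inputs through their binary digits. We describe our procedures in exact arithmetic and deal with precision after each main proof.

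Define the \emph{excess residual}
$$
\Delta(\bm{x}')=\|A\otimes\bm{x}'-\bm{y}\|_2^2-\inf_{\bm{x}''}\|A\otimes\bm{x}''-\bm{y}\|_2^2 .
$$
The next lemma is the usual argument for least squares over a union of subspaces.

\begin{lemma}\label{reslem}
In Problem~\ref{noisy} let $D=4\sigma^2\big(d\log(2nd^2)+\log n\big)$. With probability at least $1-1/n$, every $\bm{x}'$ with $A\otimes\bm{x}'$ finite satisfies
$$
\tfrac12\|A\otimes\bm{x}'-\bm{f}\|_2^2-2D\ \leq\ \Delta(\bm{x}')\ \leq\ 2\|A\otimes\bm{x}'-\bm{f}\|_2^2+2D .
$$
In particular an exact solution of Problem~\ref{ls} has prediction error at most $4D=O(\sigma^2d\log n)$.
\end{lemma}
\begin{proof}
Condition on $A$. Infinite entries of $\bm{x}'$ can be replaced by very negative numbers without changing $A\otimes\bm{x}'$, so we may take $\bm{x}'\in\R^d$. There are at most $n\binom d2$ hyperplanes $a_{ij}+x'_j=a_{ik}+x'_k$, and they cut $\R^d$ into at most $(nd^2)^d$ closed regions. On each region the map $\bm{x}'\mapsto A\otimes\bm{x}'$ is affine, so $\bm{e}=A\otimes\bm{x}'-\bm{f}$ lies in a fixed linear subspace of dimension at most $d+1$. The squared length of the projection of $\sigma\bm{\zeta}$ onto such a subspace exceeds $D$ with probability at most $2^{(d+1)/2}e^{-D/(4\sigma^2)}$. By the union bound, with probability at least $1-1/n$ we have $|\langle\sigma\bm{\zeta},\bm{e}\rangle|\leq\sqrt D\|\bm{e}\|_2$ for all $\bm{x}'$.

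On this event $\|A\otimes\bm{x}'-\bm{y}\|_2^2-\|\sigma\bm{\zeta}\|_2^2$ is within $2\sqrt D\|\bm{e}\|_2$ of $\|\bm{e}\|_2^2$, and its infimum lies in $[-D,0]$. Hence
$$
\|\bm{e}\|_2^2-2\sqrt D\|\bm{e}\|_2\leq\Delta(\bm{x}')\leq\big(\|\bm{e}\|_2+\sqrt D\big)^2,
$$
which implies both inequalities.
\end{proof}

\section{LPN-hardness of accurate regression}\label{seclow}

We reduce from the following problem \cite{bfkl93}.

\begin{problem}[LPN]\label{lpnprob}
Let $0<\eta<1/2$ and let the secret $\bm{s}\in\F_2^m$ be uniformly random. We may request independent samples $(\bm{c},\langle\bm{c},\bm{s}\rangle+e)$, where $\bm{c}\in\F_2^m$ is uniform and $e\in\F_2$ is an independent bit that equals one with probability $\eta$. Find $\bm{s}$.
\end{problem}

\begin{assumption}\label{lpn}
For some rational $\eta\in(0,1/2)$, no algorithm with running time $2^{O(\sqrt m)}$ solves Problem~\ref{lpnprob} with probability bounded away from zero for all large $m$.
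\end{assumption}

The fastest algorithm that we know of takes time $2^{O(m/\log m)}$ \cite{bkw03}. Hardness at the level of Assumption~\ref{lpn} is used in cryptography, for example in \cite{yz16}.

A row of a max-plus matrix can evaluate a conjunction of $k$ linear equations in the secret, and such a conjunction is the average of $2^k$ parities. This expansion has been used to relate noisy parities to agnostic learning of conjunctions, see \cite{fk15}, where the labels may be arbitrary. Here we must produce noise that is indistinguishable from independent Gaussian noise. We encode the secret so that almost all of the parities can be supplied by LPN samples, and show that omitting the others cannot be detected. The encoding combines two devices for making linear equations sparse: the Vandermonde matrices of \cite{jls24} and the tables of all short linear forms in \cite[Section 2.3]{bbtv24}.

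\subsection{Blocks and active rows}

Let $2\leq q\leq k\leq2^q$ be integers and identify $\F_2^q$ with the field of order $2^q$. Read $\bm{s}\in\F_2^{q^2}$ as the coefficients of a polynomial of degree less than $q$ over this field, and let $\bm{s}_1,\dots,\bm{s}_k\in\F_2^q$ be its values at $k$ fixed distinct points. Then $\bm{s}_l=T_l\bm{s}$ for known binary matrices $T_l$. Any $q$ of the values determine $\bm{s}$. Taking transposes, for $S\subseteq\{1,\dots,k\}$ with $|S|\geq q$ the map
\begin{equation}\label{onto}
(\bm{w}_1,\dots,\bm{w}_k)\mapsto\sum_{l\in S}T_l^{\top}\bm{w}_l
\end{equation}
from $(\F_2^q)^k$ to $\F_2^{q^2}$ is onto.

A \emph{block} with secret $\bm{s}$ has $k2^{q+1}$ columns, indexed by $(l,\bm{w},v)\in\{1,\dots,k\}\times\F_2^q\times\F_2$. Its parameters are
$$
x_{(l,\bm{w},v)}=\begin{cases}-1/k,&\hbox{if }\langle\bm{w},\bm{s}_l\rangle=v,\\ 0,&\hbox{otherwise.}\end{cases}
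$$
Each of its rows has a \emph{label} $\omega=(\bm{w}_1,\dots,\bm{w}_k,v_1,\dots,v_k)\in(\F_2^q)^k\times\F_2^k$. The row has entry $0$ in the $k$ columns $(l,\bm{w}_l,v_l)$ and entry $-1$ elsewhere, so it can be written down without knowing $\bm{s}$. Call the row \emph{active} if $\langle\bm{w}_l,\bm{s}_l\rangle=v_l$ for all $l$, and let $I(\omega)$ be the indicator of this condition. The max-plus product of the row with the parameters is $-I(\omega)/k$, and
\begin{equation}\label{fourier}
I(\omega)=2^{-k}\sum_{S\subseteq\{1,\dots,k\}}\chi_S(\omega),\quad\hbox{where}\quad\chi_S(\omega)=\prod_{l\in S}(-1)^{v_l+\langle\bm{w}_l,\bm{s}_l\rangle}.
\end{equation}
The functions $\chi_S$ are orthonormal for the uniform distribution on labels.

\subsection{Simulating Gaussian observations}

Let $P_{\bm{s}}$ be the law of $(\omega,y)$, where $\omega$ is uniform and $y$ is $-I(\omega)/k$ plus an independent standard Gaussian.

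\begin{lemma}\label{simulate}
Fix $\eta$ and let $k$ be sufficiently large. There is a procedure, which uses at most one LPN sample for $\bm{s}\in\F_2^{q^2}$ and a number of operations polynomial in $k$, whose output $(\omega,y)$ has a law $Q_{\bm{s}}$ such that, for every $n_0$,
$$
d_{\mathrm{TV}}\big(P_{\bm{s}}^{n_0},Q_{\bm{s}}^{n_0}\big)^2\leq n_0\,4^{-k}(ek/q)^q .
$$
\end{lemma}
\begin{proof}
Put $h_0=\min\{1-2\eta,1/2\}$. First suppose that we are given a set $S$ with $|S|\geq q$ and a number $h$ with $|h|\leq h_0$. Take an LPN sample $(\bm{c},z)$ and flip $z$ with probability $\frac12\big(1-h/(1-2\eta)\big)$. Now $z=\langle\bm{c},\bm{s}\rangle+e'$, where $e'$ is independent of $\bm{c}$ and $\E(-1)^{e'}=h$. Choose $(\bm{w}_1,\dots,\bm{w}_k)$ uniformly from the preimage of $\bm{c}$ under \eqref{onto}, and choose $(v_1,\dots,v_k)$ uniformly subject to $\sum_{l\in S}v_l=z$. Since \eqref{onto} is onto, $(\bm{w}_1,\dots,\bm{w}_k)$ is uniform and independent of $e'$. Given both, $(v_1,\dots,v_k)$ is uniform subject to $\chi_S(\omega)=(-1)^{e'}$. So $\omega$ has density $1+h\chi_S(\omega)$ relative to the uniform distribution.

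Next let $\ell(y)=\exp\big(-y/k-1/(2k^2)\big)$, which is the density of $N(-1/k,1)$ relative to $N(0,1)$. Let $h(y)=\ell(y)-1$ if $|\ell(y)-1|\leq h_0$, and $h(y)=0$ otherwise. The procedure draws $y\sim N(0,1)$ and a uniformly random set $S$. If $|S|<q$ it draws $\omega$ uniformly. Otherwise it draws $\omega$ as above, with $h=h(y)$.

Take as reference measure the law of a uniform $\omega$ and an independent standard Gaussian $y$, with expectation $\E_0$. By \eqref{fourier}, the densities of $P_{\bm{s}}$ and $Q_{\bm{s}}$ are
$$
p_1=1+(\ell-1)I,\qquad p_2=1+h\,(I-\Xi),\qquad\hbox{where }\ \Xi=2^{-k}\sum_{|S|<q}\chi_S .
$$
We have $p_2\geq1/2$, because $|I-\Xi|\leq1$. By orthonormality $\E_0\Xi^2=4^{-k}V$, where $V=\sum_{j<q}\binom kj\leq(ek/q)^q$. The two terms of $p_1-p_2=(\ell-1-h)I+h\Xi$ are never both nonzero, so
$$
\E_0(p_1-p_2)^2\leq\E_0\big[(\ell-1)^2\,;\,|\ell-1|>h_0\big]+4^{-k}V/4 .
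$$
The event $|\ell-1|>h_0$ forces $|y|=\Omega(k)$, and $\E_0(\ell-1)^4\leq1+e^{6/k^2}$. By the Cauchy--Schwarz inequality the first term is therefore $e^{-\Omega(k^2)}$, which is at most $4^{-k}/4$ for large $k$. Hence
$$
\mathrm{KL}(P_{\bm{s}}\,\|\,Q_{\bm{s}})\leq\E_0\big[(p_1-p_2)^2/p_2\big]\leq4^{-k}V .
$$
The Kullback--Leibler divergence is additive over independent draws, and Pinsker's inequality gives the result.
\end{proof}

When $k/q$ is large we can thus simulate nearly $4^k$ rows, of which nearly $2^k$ are active. This is the source of the square root in \eqref{rate}. A perturbation of size $\rho$ will limit us to about $1/\rho^2$ rows per block, which is the source of the other term.

\subsection{The reduction}

\begin{theorem}\label{lower}
Suppose that Assumption~\ref{lpn} holds. Fix a rational $\alpha\in(0,1)$, a rational or infinite $\beta>0$, and constants $\epsilon,\delta>0$ and $p\in[1,\infty)$. In Problem~\ref{noisy} take
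$$
d=\lceil n^{\alpha}\rceil,\qquad\sigma=1,\qquad\rho=n^{-\beta},
$$
where $n^{-\infty}=0$, and put $\nu=\min\{(1-\alpha)/2,\beta\}$, so that \eqref{rate} is of order $n^{\alpha+\nu}$. There is no polynomial time algorithm that, for all large $n$, all $A^0\in\{-1,0\}^{n\times d}$ and all $\bm{x}\in[-1,0]^d$, returns with probability at least $\delta$ a vector $\hat{\bm{f}}\in\R^n$ satisfying
\begin{equation}\label{toogood}
\|\hat{\bm{f}}-\bm{f}\|_p^p\leq n^{\alpha+\nu-\epsilon}.
\end{equation}
\end{theorem}

Note that $\hat{\bm{f}}$ is not required to be of the form $A\otimes\hat{\bm{x}}$.

\begin{proof}
Suppose that such an algorithm exists. We will solve Problem~\ref{lpnprob}. Put $q=\lceil\sqrt m\rceil$. By appending random secret bits of our own and extending the samples to match, we may assume that $m=q^2$.

\emph{Parameters.} For an integer $N$ put $C=\lceil\log_2(eN)\rceil+1$ and $K=\lfloor\nu N\rfloor$. Fix $N$ so large that $K>C$, $\alpha N\geq2$ and $(C+4)/N\leq\epsilon/2$. Set
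$$
n=2^{Nq},\quad k=Kq,\quad n_0=2^{(2K-C)q},\quad n_1=2^{-k}n_0,\quad r=2^{(\lfloor\alpha N\rfloor-2)q}.
$$
We will use $r$ blocks of $n_0$ rows, so that $n_1$ is the expected number of active rows in a block. For large $q$ we have $k2^{q+1}<2^{2q}$. Hence $k\leq 2^q$ and the blocks need fewer than $d$ columns. They need $rn_0\leq n^{\alpha+2\nu}\leq n$ rows. We also have
\begin{equation}\label{params}
n_04^{-k}(ek/q)^q\leq2^{-q},\qquad n_0\rho^2\leq2^{-q},\qquad n_1\geq2^q,\qquad rn_1\geq n^{\alpha+\nu-\epsilon/2}.
\end{equation}

\emph{An ideal experiment.} Give the blocks independent uniform secrets, and their rows independent uniform labels. Place the blocks on disjoint rows and columns of $A^0$. Give each spare column the parameter $0$, and each spare row a single entry $0$, in a spare column. All other entries of $A^0$ are $-1$. Generate $A$ and $\bm{y}$ by \eqref{model} and run the algorithm. Independently choose one block uniformly at random, and call it \emph{marked}.

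We show that the secret $\bm{s}$ of the marked block can be recovered from $\hat{\bm{f}}$ with probability at least $\delta/2-o(1)$. With probability at least $\delta/2$, the bound \eqref{toogood} holds and the marked block carries at most a fraction $2/r$ of the error. By \eqref{params} its error is then at most $2n_1n^{-\epsilon/2}$. With probability $1-o(1)$ we also have
\begin{equation}\label{smallG}
\rho\,|G_{ij}|\leq1/(4k)\quad\hbox{for all $i,j$,}
\end{equation}
in which case $f_i\leq-3/(4k)$ on active rows and $f_i\geq-1/(4k)$ on the others. Flag row $i$ of the marked block if $\hat f_i<-1/(2k)$. A row that is flagged but inactive, or active but unflagged, contributes at least $(4k)^{-p}$ to the error. So for large $q$ there are fewer than $n_1/8$ such rows.

Say that a row \emph{rejects} a candidate $\bm{s}'\in\F_2^q$ for $\bm{s}_l$ if $\langle\bm{w}_l,\bm{s}'\rangle\neq v_l$. No active row rejects the true value. For $\bm{s}'\neq\bm{s}_l$, the number of active rows that reject $\bm{s}'$ is binomial with mean $n_1/2$. By Chernoff's inequality all of these numbers exceed $n_1/4$, except with probability at most $k2^qe^{-n_1/16}=o(1)$. Then fewer than $n_1/8$ flagged rows reject the true value and more than $n_1/8$ reject each false one. Trying all $2^q$ candidates for each $l$ yields $\bm{s}_1,\dots,\bm{s}_k$, and interpolation yields $\bm{s}$.

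\emph{Running the experiment from LPN samples.} We make three changes. Each alters the joint law of the secrets, the marked block, $A^0$, $A$ and $\bm{y}$ by $o(1)$ in total variation.
\begin{enumerate}
\item In computing $f_i$, take the maximum only over columns $j$ with $a^0_{ij}=0$. This has no effect when \eqref{smallG} holds. Rows outside the marked block now do not involve its secret.
\item On the marked block replace $\bm{f}$ by $A^0\otimes\bm{x}$. Each row there uses $k$ entries of $G$, so the expected squared length of the change is at most $n_0k\rho^2=o(1)$. The total variation distance between two Gaussians with identity covariance is at most half of the distance between their means.
\item Given its secret, the pairs $(\omega,y)$ of the marked block are now $n_0$ independent draws from $P_{\bm{s}}$, independent of $G$ and of the other rows. Draw them from $Q_{\bm{s}}$ instead. By Lemma~\ref{simulate} and \eqref{params} this costs at most $2^{-q/2}$.
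\end{enumerate}
The modified experiment can be run with the unknown LPN secret as the secret of the marked block, all other secrets being chosen by us. It finds that secret with probability at least $\delta/2-o(1)$, in time $n^{O(1)}=2^{O(\sqrt m)}$. This contradicts Assumption~\ref{lpn}.
\end{proof}

The supposed algorithm reads only polynomially many digits of its input. The reduction draws Gaussians and coins with explicit biases, so working to a polynomial number of further digits reproduces the law of the digits that are read up to $o(1)$ in total variation.

\begin{corollary}\label{lowerres}
Under the hypotheses of Theorem~\ref{lower}, no polynomial time algorithm returns $\hat{\bm{x}}$ with $\Delta(\hat{\bm{x}})\leq n^{\alpha+\nu-\epsilon}$ with probability at least $\delta$ on all of the same instances. The same is true of the requirement $\|A\otimes\hat{\bm{x}}-\bm{y}\|_2\leq\|A\otimes\bm{x}-\bm{y}\|_2$.
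\end{corollary}
\begin{proof}
We may assume that $\epsilon<\nu$. On the event of Lemma~\ref{reslem}, the second requirement gives $\Delta(\hat{\bm{x}})\leq\Delta(\bm{x})\leq2D=\Ot(n^\alpha)$, which implies the first for large $n$. The first gives a prediction error of at most $2n^{\alpha+\nu-\epsilon}+4D\leq n^{\alpha+\nu-\epsilon/2}$. Now apply Theorem~\ref{lower} with $\epsilon/2$, $\delta/2$ and $p=2$.
\end{proof}

\section{Forecasting method}\label{secalg}

Our algorithm maintains an upper bound $\bm{u}\geq\bm{x}$ and lowers it in $O(\log\log n)$ rounds. We use the constants
$$
\gamma=1/n,\quad B=\big\lceil\sqrt{8\log(2n)}\big\rceil,\quad W=2B+1,\quad M=d(Wn+2),\quad L=\lceil\log(4Mdn^2)\rceil,
$$
and $\Lambda=18LW$. Note that $B$, $W$, $L$ and $\Lambda$ are all $\Ot(1)$. For $\bm{u}\in\R^d$ write
$$
\bm{e}(\bm{u})=A\otimes\bm{u}-\bm{f},
$$
and define the \emph{cell} $C_j$ of $\bm{u}$ to be the set of rows $i$ for which $j$ is the least index attaining the maximum in $(A\otimes\bm{u})_i$. The cells record what is called the subpattern of $\bm{u}$ in \cite{hook19}.

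\subsection{Refining an upper bound}

In one round we pass through the rows and make a forecast $g_i$ of $y_i$ before looking at it. The forecasts are chosen by defensive forecasting, due to Vovk, Takemura and Shafer \cite{vts05}: we imagine gamblers who bet on the sign of $y_i-g_i$, and choose $g_i$ so that their total capital can hardly grow. Asking for unbiased forecasts on each of several groups of rows is as in multicalibration \cite{hkrr18}.

The max-plus structure enters through the choice of gamblers. For each column $j$ and each candidate value $\theta$ for $x_j$, one gambler bets that the forecast is too low whenever $g_i<a_{ij}+\theta$. If $\theta\leq x_j$ this bet is always favourable, whatever the other parameters are. For each cell, another gambler bets that the forecast is too high.

Define $\phi(z)=\min\{\max\{z,0\},1\}$ for $z\in[-\infty,\infty]$. We allow $g_i=-\infty$, and take $\phi(a_{ij}+\theta-g)=0$ whenever $a_{ij}=-\infty$. See Algorithm~\ref{refine}.

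\begin{algorithm}
\caption{\label{refine}{\bf (Refinement)} Given $A$, $\bm{y}$ and $\bm{u}\in(\gamma\Z)^d$, returns $\bm{u}'\in(\gamma\Z)^d$.}
\medskip
\begin{algorithmic}[1]
\State compute the cells $C_j$ of $\bm{u}$, and set $\lambda_j=1/\big(2\lceil\sqrt{|C_j|}\rceil\big)$ for the nonempty ones
\State set $\Theta_j=\gamma\Z\cap[u_j-W,u_j]$, $K_j=1$ and $K_{j\theta}=1$, for all $j$ and all $\theta\in\Theta_j$
\For{$i=1,\dots,n$}
\State let $C_k$ be the cell containing $i$, and let $H(g)=\frac13\sum_{j}\sum_{\theta\in\Theta_j}K_{j\theta}\,\phi(a_{ij}+\theta-g)$
\State set $g_i=\inf\{g\in\gamma\Z~:~H(g)\leq\lambda_kK_k\}$
\State set $o_i=1$ if $y_i>g_i$, and $o_i=-1$ otherwise
\State multiply $K_k$ by $1-\lambda_ko_i$, and every $K_{j\theta}$ by $1+\frac13\phi(a_{ij}+\theta-g_i)\,o_i$
\EndFor
\State let $\hat\theta_j$ be the largest $\theta\in\Theta_j$ with $\sum_{i}\phi(a_{ij}+\theta-g_i)^2\leq9L$, or $u_j$ if there is none
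\State return $\bm{u}'$, where $u'_j=\min\{u_j,\hat\theta_j+\gamma\}$
\end{algorithmic}
\end{algorithm}

The capitals $K_j$ and $K_{j\theta}$ stay positive. The function $H$ is non-increasing, vanishes for large $g$ and is constant for very negative $g$, so $g_i\in\Rmax$ is well defined and can be found by bisection.

\begin{lemma}\label{refinelem}
Fix $A\in\Rmax^{n\times d}$ with a finite entry in every row, $\bm{x}\in\R^d$, and $\bm{u}\in(\gamma\Z)^d$ with $0\leq u_j-x_j\leq W$ for all $j$. Let $\bm{f}=A\otimes\bm{x}$ and $\bm{y}=\bm{f}+\bm{\zeta}$, with $\bm{\zeta}$ standard Gaussian. With probability at least $1-n^{-2}$, Algorithm~\ref{refine} returns $\bm{u}'$ such that $\bm{x}\leq\bm{u}'\leq\bm{u}$ and, for all $c_1,\dots,c_d\geq0$,
\begin{equation}\label{cellbound}
\sum_{j=1}^dc_j\sum_{i\in C_j}e_i(\bm{u}')\leq\Lambda\Big(d\sum_{j=1}^d|C_j|\,c_j^2\Big)^{1/2},
\end{equation}
where $C_1,\dots,C_d$ are the cells of $\bm{u}$.
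\end{lemma}
\begin{proof}
\emph{The capitals are bounded.} Their sum $Z$ starts at $M$, and at row $i$ it changes by $o_i\big(H(g_i)-\lambda_kK_k\big)$. If $g_i=-\infty$, then $o_i=1$ and the change is not positive. Otherwise
$$
0\leq\lambda_kK_k-H(g_i)\leq H(g_i-\gamma)-H(g_i)\leq\gamma Z/3 .
$$
So no capital ever exceeds $M(1+\gamma/3)^n\leq2M$.

\emph{The gamblers.} Let $\psi(z)=2\Phi(z)-1$, where $\Phi$ is the standard Gaussian distribution function. The function $\psi$ is odd. It is concave on $[0,\infty)$, with $\psi(1)>2/3$ and $\psi'(0)<1$, so
\begin{equation}\label{psiphi}
\tfrac23\phi(z)\leq\psi(z)\leq\phi(z)\quad\hbox{for $0\leq z\leq\infty$.}
\end{equation}
The forecast $g_i$ is determined by $y_1,\dots,y_{i-1}$. Writing $\E_i$ for expectation given these, we have $\E_io_i=\mu_i$, where $\mu_i=\psi(f_i-g_i)$. For any $h\in(-1,1)$ determined by the same observations,
\begin{equation}\label{recip}
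\E_i\frac1{1+ho_i}=\frac{1-h\mu_i}{1-h^2}.
\end{equation}

Let $\theta_j=\gamma\lfloor x_j/\gamma\rfloor$, which belongs to $\Theta_j$, and let $h_{ij}=\phi(a_{ij}+\theta_j-g_i)/3$. Since $f_i\geq a_{ij}+\theta_j$, \eqref{psiphi} gives $\mu_i\geq2h_{ij}$ whenever $h_{ij}>0$. For $h=h_{ij}$, the right hand side of \eqref{recip} is therefore at most $(1-2h^2)/(1-h^2)\leq e^{-h^2}$. For $h=-\lambda_j$ it is at most $\exp(\lambda_j\mu_i+2\lambda_j^2)$, because $\lambda_j\leq1/2$. By successive conditioning, the final capitals satisfy
$$
\E\,\frac{\exp\big(\sum_ih_{ij}^2\big)}{K_{j\theta_j}}\leq1,\qquad
\E\,\frac{\exp\big(-\sum_{i\in C_j}(\lambda_j\mu_i+2\lambda_j^2)\big)}{K_j}\leq1 .
$$
By Markov's inequality, with probability at least $1-n^{-2}$ none of these $2d$ ratios exceeds $2dn^2$. Then each exponent is at most $\log(2M\cdot2dn^2)\leq L$, so that
\begin{align}
\sum_{i=1}^n\phi(a_{ij}+\theta_j-g_i)^2&\leq9L &&\hbox{for every column $j$,}\label{optimist}\\
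\sum_{i\in C_j}\psi(g_i-f_i)&\leq L/\lambda_j+2\lambda_j|C_j|\leq5L\sqrt{|C_j|} &&\hbox{for every nonempty cell $C_j$.}\label{pessimist}
\end{align}
We work on this event for the rest of the proof.

\emph{The output.} By \eqref{optimist}, $\theta_j$ passes the test that defines $\hat\theta_j$. Hence $\hat\theta_j$ also passes it and $\hat\theta_j+\gamma\geq\theta_j+\gamma\geq x_j$. This gives $\bm{x}\leq\bm{u}'\leq\bm{u}$. Define
$$
v_i=\phi(f_i-g_i),\qquad w_i=\phi\big((A\otimes\bm{u}')_i-g_i\big).
$$
Then $v_i\leq\gamma+\max_j\phi(a_{ij}+\theta_j-g_i)$ and $w_i\leq\gamma+\max_j\phi(a_{ij}+\hat\theta_j-g_i)$. Bounding the square of each maximum by the sum of the squares, we obtain
$$
\|\bm{v}\|_2,\ \|\bm{w}\|_2\leq\gamma\sqrt n+3\sqrt{dL}\leq4\sqrt{dL}.
$$
From \eqref{psiphi} we have $\phi(g_i-f_i)\leq\frac32\big(\psi(g_i-f_i)+v_i\big)$. We also have $\phi\big(e_i(\bm{u}')\big)\leq w_i+\phi(g_i-f_i)$, by subadditivity of $\phi$ if $g_i$ is finite and because $w_i=1$ otherwise. Together with \eqref{pessimist} these give
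$$
\sum_{i\in C_j}\phi\big(e_i(\bm{u}')\big)\leq\sum_{i\in C_j}\big(w_i+\tfrac32v_i\big)+\tfrac{15}2L\sqrt{|C_j|}.
$$
Multiply by $c_j$, sum over $j$ and apply the Cauchy--Schwarz inequality to each term. The result is at most
$$
\Big(10\sqrt{dL}+\tfrac{15}2L\sqrt d\Big)\Big(\sum_j|C_j|c_j^2\Big)^{1/2}\leq18L\Big(d\sum_j|C_j|c_j^2\Big)^{1/2}.
$$
Finally $0\leq e_i(\bm{u}')\leq W$, so that $e_i(\bm{u}')\leq W\phi\big(e_i(\bm{u}')\big)$, and \eqref{cellbound} follows.
\end{proof}

With all $c_j=1$, a single round already gives $\|\bm{e}(\bm{u}')\|_1\leq\Lambda\sqrt{nd}$. The freedom to choose other weights is what lets further rounds benefit from a perturbation.

\subsection{Margins of a perturbed matrix}

Suppose that $\rho>0$ and put $\tau=\rho/(4B)$. For $\bm{u}\in\R^d$, say that column $j$ \emph{contests} row $i$ if $a_{ij}+u_j\geq(A\otimes\bm{u})_i-\tau$, and that it \emph{wins} row $i$ if $a_{ij}+u_j\geq a_{ik}+u_k+\tau$ for all $k\neq j$. For $J\subseteq\{1,\dots,d\}$ let $X(\bm{u},J)$ be the number of rows contested by some column in $J$, and $Y(\bm{u},J)$ the number won by some column in $J$.

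\begin{lemma}\label{margin}
Let $U\subset\R^d$ be a finite nonempty set that does not depend on $G$. With probability at least $1-n^{-2}$, for all $\bm{u}\in U$ and all $J$,
$$
X(\bm{u},J)\leq8Y(\bm{u},J)+\kappa,\quad\hbox{where }\ \kappa=2+9\log\big(2^{d+1}|U|n^2\big).
$$
\end{lemma}
\begin{proof}
Fix $\bm{u}$ and $J$. An infinite entry neither contests nor wins its row. For a finite entry $a_{ij}$, condition on the rest of row $i$. There is then a $z\in\Rmax$ such that $j$ contests the row exactly when $G_{ij}\geq z$, and wins it exactly when $G_{ij}\geq z+1/(2B)$. At any point $b\leq B$, the Gaussian density is at most $e^{1/2+1/8}<2$ times its value at $b+1/(2B)$. Therefore
$$
\Prob\{j\hbox{ contests }i\}\leq2\,\Prob\{j\hbox{ wins }i\}+(2n)^{-4}.
$$
At most one column wins each row, so summing over $i$ and $j\in J$ gives $\E X\leq2\E Y+1$.

Each of $X$ and $Y$ is a sum of independent indicators, so $\E e^{X}\leq e^{2\E X}$ and $\E e^{-Y}\leq e^{-\E Y/2}$. With probability at least $1-2e^{-t}$ we thus have $X\leq2\E X+t$ and $\E Y\leq2Y+2t$, and so $X\leq8Y+9t+2$. Take $t=\log(2^{d+1}|U|n^2)$ and apply the union bound over $\bm{u}$ and $J$.
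\end{proof}

\subsection{Iterated refinement}

Every round needs fresh noise. We obtain it by the standard device of splitting one Gaussian observation into several independent noisier ones, see for example \cite{bbh18}. The starting point is a shift of the greatest subsolution of a max-plus linear system \cite{butk10}. See Algorithm~\ref{full}.

\begin{algorithm}
\caption{\label{full}{\bf (Iterated refinement)} Given $A$, $\bm{y}$ and $\sigma$, returns an estimate $\hat{\bm{x}}$ for Problem~\ref{noisy}.}
\medskip
\begin{algorithmic}[1]
\State set $T=\lceil\log_2\log_2n\rceil$, and change units so that $(T+1)\sigma^2=1$
\State draw independent standard Gaussian vectors $\bm{\xi}^0,\dots,\bm{\xi}^T\in\R^n$, with average $\bar{\bm{\xi}}$
\State set $\bm{y}^t=\bm{y}+\bm{\xi}^t-\bar{\bm{\xi}}$, for $t=0,\dots,T$
\State let $u^0_j$ be $B+\min_i(y^0_i-a_{ij})$ rounded up to $\gamma\Z$, for $j=1,\dots,d$
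\For{$t=1,\dots,T$}
\State apply Algorithm~\ref{refine} to $A$, $\bm{y}^t$ and $\bm{u}^{t-1}$ to obtain $\bm{u}^t$
\EndFor
\State return $\hat{\bm{x}}=\bm{u}^T$, in the original units
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm~\ref{full} runs in polynomial time. On every instance of Problem~\ref{noisy}, with probability $1-O(1/n)$ its output satisfies $A\otimes\hat{\bm{x}}\geq\bm{f}$,
$$
\|A\otimes\hat{\bm{x}}-\bm{f}\|_\infty=\Ot(\sigma),\qquad\|A\otimes\hat{\bm{x}}-\bm{f}\|_1=\Ot\big(\sigma\sqrt{nd}\big)
$$
and
$$
\|A\otimes\hat{\bm{x}}-\bm{f}\|_2^2=\Ot\Big(\sigma^2\min\Big\{\sqrt{nd},\ \frac\sigma\rho\,d\Big\}\Big).
$$
\end{theorem}
\begin{proof}
We work in the new units, in which $\rho\leq\sigma\leq1$ and $1/\sigma=\Ot(1)$. Given $A$, the covariance of $y^s_i$ and $y^t_i$ is $\sigma^2+\delta_{st}-1/(T+1)=\delta_{st}$. So the vectors $\bm{y}^t-\bm{f}$ are independent standard Gaussians.

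Define $\bm{x}^*\in\R^d$ by $x^*_j=\min_i(f_i-a_{ij})$. Then $\bm{x}^*\geq\bm{x}$ and $A\otimes\bm{x}^*\leq\bm{f}$, so $A\otimes\bm{x}^*=\bm{f}$. With probability at least $1-n^{-2}$, every entry of $\bm{y}^0-\bm{f}$ and of $G$ is at most $B$ in absolute value, and then $0\leq u^0_j-x^*_j\leq W$ for all $j$. Apply Lemma~\ref{refinelem} to each round, with $\bm{x}^*$ in place of $\bm{x}$, conditioning on $A$ and on the earlier rounds. With probability at least $1-(T+1)n^{-2}$ all of these events occur, so that \eqref{cellbound} holds in every round and
$$
\bm{x}^*\leq\bm{u}^T\leq\dots\leq\bm{u}^0 .
$$
Hence $0\leq e_i(\bm{u}^t)\leq W$ for all $i$ and $t$. Taking all $c_j=1$ in the last round gives $\|\bm{e}(\bm{u}^T)\|_1\leq\Lambda\sqrt{nd}$, and so $\|\bm{e}(\bm{u}^T)\|_2^2\leq W\Lambda\sqrt{nd}$.

It remains to prove the bound $\Ot(d/\rho)$ for $\rho>0$. Let $\bar x_j=\min_i\big((A^0\otimes\bm{x})_i-a^0_{ij}\big)$, which does not depend on $G$. Since $|x^*_j-\bar x_j|\leq2B$, every $\bm{u}^t$ lies in
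$$
U=\{\bm{u}\in(\gamma\Z)^d~:~\|\bm{u}-\bar{\bm{x}}\|_\infty\leq2W\}.
$$
We have $|U|\leq(4Wn+1)^d$. At the cost of a further probability $n^{-2}$, we may therefore assume the conclusion of Lemma~\ref{margin}, with $\kappa=O(d\log n)$. We measure progress by
$$
E(\bm{u})=\sum_{i=1}^ne_i(\bm{u})\min\{e_i(\bm{u}),\tau\}.
$$

Consider a round with input $\bm{u}$, cells $C_j$ and output $\bm{u}'$, and choose the weights $c_j=\min\{u_j-x^*_j,\tau\}$. For $i\in C_j$ we have $e_i(\bm{u}')\leq e_i(\bm{u})\leq u_j-x^*_j$, so \eqref{cellbound} gives
\begin{equation}\label{step1}
E(\bm{u}')\leq\sum_jc_j\sum_{i\in C_j}e_i(\bm{u}')\leq\Lambda\Big(d\sum_j|C_j|c_j^2\Big)^{1/2}.
\end{equation}
Now suppose that column $j$ wins row $i$ at $\bm{u}$. Then $a_{ij}+x^*_j=(A\otimes\bm{u})_i-(u_j-x^*_j)$, while $a_{ik}+x^*_k\leq(A\otimes\bm{u})_i-\tau$ for $k\neq j$. So $e_i(\bm{u})\geq c_j$, and the row contributes at least $c_j^2$ to $E(\bm{u})$. Every row of $C_j$ is contested by $j$. With $J_z=\{j:c_j^2>z\}$, Lemma~\ref{margin} and $\tau\leq1$ therefore give
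\begin{equation}\label{step2}
\sum_j|C_j|c_j^2=\int_0^{\tau^2}\sum_{j\in J_z}|C_j|\,dz\leq\int_0^{\tau^2}\big(8Y(\bm{u},J_z)+\kappa\big)\,dz\leq8E(\bm{u})+\kappa .
\end{equation}

Put $F_t=8E(\bm{u}^t)+\kappa$ and $\Gamma=(8\Lambda\sqrt d+\sqrt\kappa)^2=\Ot(d)$. From \eqref{step1}, \eqref{step2} and $F_{t-1}\geq\kappa$ we obtain
$$
F_t\leq8\Lambda\sqrt{dF_{t-1}}+\kappa\leq\sqrt{\Gamma F_{t-1}} .
$$
Since $F_0\leq8nW+\kappa\leq n\Gamma$, it follows that $F_T\leq n^{2^{-T}}\Gamma\leq2\Gamma$. Finally $z^2\leq(W/\tau)\,z\min\{z,\tau\}$ for $0\leq z\leq W$, so
$$
\|\bm{e}(\bm{u}^T)\|_2^2\leq\frac W\tau\cdot\frac\Gamma4=\frac{WB\Gamma}\rho=\Ot(d/\rho).
$$

As for the cost, each round makes $n$ bisection searches, and an evaluation of $H$ or an update of the capitals takes $O(M)=\Ot(nd)$ arithmetic operations. Computing all of the $\hat\theta_j$ takes $O(nM)$ operations.
\end{proof}

To run the method on a Turing machine, round the rescaled matrix to multiples of $n^{-3}$. Every max-plus product moves by at most $n^{-3}$ in each entry, so the law of $\bm{y}$ is within $O(n^{-2})$ of the model for the rounded matrix, to which Lemma~\ref{refinelem} applies as it stands. The bound $\Ot(d/\rho)$ is only needed when $\rho\geq\sigma/\sqrt n$, and then $2n^{-3}\leq\tau/2$ for large $n$. A column that attains the maximum after rounding contests the row before rounding, and a column that wins before rounding leads by at least $\tau/2$ afterwards. So the proof goes through with $\tau/2$ in place of $\tau$ in $E$ and $c_j$. Each capital is now a product of at most $n$ rationals of $O(\log n)$ bits. The vectors $\bm{y}^t$ are only compared with rationals, and polynomially many digits decide all of these comparisons except with probability $O(n^{-2})$.

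\begin{corollary}\label{upperres}
On every instance of Problem~\ref{noisy}, with probability $1-O(1/n)$ the output of Algorithm~\ref{full} satisfies
$$
\Delta(\hat{\bm{x}})=\Ot\Big(\sigma^2\min\Big\{\sqrt{nd},\ \frac\sigma\rho\,d\Big\}\Big).
$$
\end{corollary}
\begin{proof}
Combine Theorem~\ref{upper} with Lemma~\ref{reslem}, noting that both terms of the minimum are at least $d$.
\end{proof}

\section{Discussion}\label{secdis}

We have given an efficient method for max-plus $2$-norm regression with Gaussian noise that has a guarantee for every matrix. Under Assumption~\ref{lpn}, and in the power law regimes of Theorem~\ref{lower}, the exponent of this guarantee is optimal. The obstruction survives in general position. A perturbation starts to help when $\rho$ is about $\sigma\sqrt{d/n}$, and a polynomial gap to exhaustive search remains as long as $\rho/\sigma$ is polynomially small.

The choice of norm matters. If every row has a single finite entry, and these are spread evenly over the columns, then Problem~\ref{noisy} asks for $d$ Gaussian means from $n/d$ observations each. The minimax $1$-norm error is then of order $\sigma\sqrt{nd}$, whatever the running time. So in the $1$-norm Algorithm~\ref{full} is optimal in the worst case, up to logarithms, among all estimators. In the $2$-norm the worst case price of efficiency is a factor of about $\sqrt{n/d}$ in the squared error.

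Several questions remain. Our bounds differ by a factor $n^\epsilon$, and we have not tried to optimize the logarithms or the running time. The hard instances use of order $\log n$ competing columns in each row, so better rates may be possible when each row has a bounded number of finite entries. Finally, we have assumed throughout that the noise is independent of the matrix. In the system identification problem of \cite{hook19} the matrix is built from the same orbit as the target, so neither of our theorems applies to that problem as stated.

\end{document}
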